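\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[top=3cm, bottom=3cm, left=2cm, right=2cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\nor}[1]{\|#1\|}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The best $k$ active groups for the latent group lasso penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least squares with the latent $\ell_1/\ell_p$ group lasso penalty when only $m$ of the overlapping groups can be kept. The active set rule of Villa, Rosasco, Mosci and Verri identifies groups that are useless for the proximity operator. We ask how well one can choose among the others. We give a deterministic algorithm that attains the fraction $m/(m+\kappa k)$ of the decrease of the objective obtained by the best $k$ groups, where $\kappa$ is a restricted condition number. We prove that no better fraction is possible in polynomial time unless $\mathrm P=\mathrm{NP}$. For the proximity operator and $m=k$ the threshold is thus $1/2$, against $1-1/e$ without the penalty, and greedy selection does not reach it. For $p=2$ we also find the threshold at every intermediate level of shrinkage. The guarantee holds for all families of convex sets obeying the active set rule. In particular, it gives a tight $1/2$-approximation for sparse nonnegative least squares with nonnegatively correlated features, with no assumption on conditioning.
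\end{abstract}

{\bf keywords:} Structured sparsity, active set methods, hardness of approximation\\

{\bf AMS Classification:} 90C25, 68W25, 68Q17

\section{Introduction}

In many regression problems the relevant variables are expected to form a union of a few known groups, such as the pathways in a gene expression study. The latent group lasso \cite{JOV,OJV} promotes this structure by writing the unknown as a sum of vectors, each supported in one group, and penalizing the sum of their norms. The number of groups drives the cost of computation, and the number of selected groups determines whether the model can be interpreted. It is therefore common to work with a subfamily of the groups, as in active set methods \cite{RF}.

Villa, Rosasco, Mosci and Verri \cite{VRMV} reduce the proximity operator of this penalty to a projection onto an intersection of cylinders, one for each group. They then prove an \emph{active set rule}: the cylinders that already contain the point can be dropped without changing the projection. This rule fails for general convex sets. It can be read as a weak form of diminishing returns, since a group that is useless alone stays useless in the presence of others. However, when the overlap is large, almost all groups may be active. This suggests the following question. \emph{If only $m$ active groups can be kept, how much of the benefit of the best $k$ groups can be secured efficiently, and is the active set rule enough to guarantee it?}

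We measure the benefit of a family of groups by its \emph{gain}, the decrease of the regularized objective that it allows. Setting $t=m/k$, our results are the following.
\begin{itemize}
\item For $p\in(1,+\infty]$ and designs of condition number $\kappa$, the fraction $t/(t+\kappa)$ of the best gain can be attained, and it is NP-hard to do better (Theorems \ref{teo:main} and \ref{teo:hard}). The proximity operator is the case $\kappa=1$.
\item For $p=2$ and $\kappa=1$, if the coefficients selected by the $k$ reference groups are shrunk by at most a fraction $\theta$, the exact threshold is
\begin{equation}\label{rho}
\rho(t,\theta)=1-\min_{a\ge0}\ \E\,\frac{\theta(1-aZ_t)^2}{\theta+(1-\theta)aZ_t},
\end{equation}
where $Z_t$ is a Poisson variable of mean $t$ (Theorems \ref{teo:curve} and \ref{teo:hard}). It decreases from $1-e^{-t}$ to $t/(t+1)$ as $\theta$ goes from $0$ to $1$.
\item The fraction $t/(t+1)$ can be attained for every family of convex sets obeying the active set rule (Corollary \ref{cor:sets}). Greedy selection does not attain it (Proposition \ref{prop:greedy}).
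\end{itemize}

The closest earlier results have either no penalty or no overlap. Without the penalty and with orthogonal design, the problem is weighted maximum coverage \cite{BBCKS}, for which greedy selection gives the optimal fraction $1-e^{-t}$ \cite{NWF,Feige}. For general designs, hard thresholding still needs a number of groups only logarithmic in the accuracy \cite{JRD}, and for single variables one has the greedy bounds of \cite{DK}. Our results show that overlap and shrinkage together change this picture: securing a fraction $1-\eps$ takes $\kappa k(1/\eps-1)$ groups. Conditional gradient methods do handle the penalty \cite{SSZ,RSW}. Their additive bounds, combined with Lemma \ref{lem:acute} below, give this order of magnitude but not the threshold. Bounds for a submodular function minus a linear cost \cite{HFWK} are not multiplicative, and become void under heavy shrinkage. For sparse nonnegative least squares, the best multiplicative guarantee we know is that of \cite{GDCA}, which tends to zero with a restricted eigenvalue.

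Several tools are borrowed. The rounding step is Maurey's sampling argument \cite{Pisier}, used for sparse optimization in \cite{SSZ}. An inequality like Lemma \ref{lem:acute} is used in \cite{DLPS} to accelerate nonnegative least squares. Optimizing directly over the law of a random rounding is an idea of \cite{DRY}. The hard group structures are Feige's set systems \cite{Feige}, and their combinatorial analysis follows \cite{DMMS,BFF}, where Poisson thresholds are obtained for concave coverage without costs or adjustable weights.

Section \ref{sec:problem} states the problem. In Section \ref{sec:algo} we present the algorithm, extend it to general convex sets, and refine the guarantee for $p=2$. Section \ref{sec:lower} contains the matching lower bounds and the comparison with greedy selection.\\

\noindent{\bf Notation}. We write $\nor{\cdot}$ for the Euclidean norm, $q$ for the conjugate exponent of $p$, and $\nor{u}_{G,q}$ for the $\ell_q$ norm of the restriction of $u$ to $G$. The indicator vector of $G$ is $\one_G$, and $\nor{x}_Q^2=\scal{x}{Qx}$. For a closed convex set $C_r$, the projection, the distance function and the support function are $\pi_r$, $d_r$ and $\sigma_r$. Real arithmetic and projections onto a single set $C_r$ are treated as exact.

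\section{Group-wise selection with a budget (GSB)}\label{sec:problem}

Let $\Psi\in\R^{n\times d}$, $y\in\R^n$, $\tau>0$, $p\in(1,+\infty]$, and let $G_1,\dots,G_B\subset\{1,\dots,d\}$ be the groups. A latent vector is a tuple $v=(v_1,\dots,v_B)$, with $v_r\in\R^d$ supported in $G_r$, and $P^*v=\sum_rv_r$. We say that $v$ is \emph{carried by} $\cS\subset\{1,\dots,B\}$ if $v_r=0$ for $r\notin\cS$. The gain of $\cS$ is
\[
g(\cS)=\frac1n\nor{y}^2-\min_{v\text{ carried by }\cS}\Big\{\frac1n\nor{\Psi P^*v-y}^2+2\tau\sum_r\nor{v_r}_p\Big\}.
\]
We look for at most $m$ groups whose gain is large compared with
\begin{equation*}\tag{GSB-$p$}
g_k=\max_{|\cT|\le k}g(\cT).
\end{equation*}

Set $Q=\Psi^T\Psi/n$, $c=\Psi^Ty/n$, and
\[
C_r=\{u\in\R^d:\nor{u}_{G_r,q}\le\tau\},\qquad K^{\cS}=\bigcap_{r\in\cS}C_r .
\]
Then $\sigma_r(a)=\tau\nor{a}_p$ if $a$ is supported in $G_r$, and $\sigma_r(a)=+\infty$ otherwise. With $\ell_r(a)=\scal{c}{a}-\sigma_r(a)$ and $\ell(v)=\sum_r\ell_r(v_r)$ we have
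\begin{equation}\label{gain}
g(\cS)=\max_{v\text{ carried by }\cS}\big\{2\ell(v)-\nor{P^*v}_Q^2\big\}.
\end{equation}
The function $\ell$ is concave and positively homogeneous. By optimality along rays, every maximizer in \eqref{gain} satisfies
\begin{equation}\label{ray}
\ell(v)=\nor{P^*v}_Q^2=g(\cS).
\end{equation}
If $c-Qz\in K^\cS$, then $\ell(v)\le\scal{Qz}{P^*v}$ for all $v$ carried by $\cS$. This gives the weak duality bound
\begin{equation}\label{weak}
c-Qz\in K^{\cS}\quad\Longrightarrow\quad g(\cS)\le\nor{z}_Q^2 .
\end{equation}

Let $L>0$ be the largest value of $\nor{x}_Q^2$ over unit vectors supported in one group. Let $\mu_k$ be its smallest value over unit vectors supported in a union of $k$ groups. The restricted condition number is $\kappa_k=L/\mu_k\in[1,+\infty]$. It is at most the condition number of $Q$.

\begin{example}\label{ex:prox}
If $Q=I$, the regularized problem defines the proximity operator at $c$. By Lemma 1 in \cite{VRMV}, its solution with the groups in $\cS$ is $x^\cS=c-\pi_{K^\cS}(c)$, so $g(\cS)=\dist(c,K^\cS)^2$. For disjoint groups $g$ is additive and the problem is solved by sorting. In the limit $\tau=0$, $g(\cS)$ is the sum of $c_j^2$ over the union of the groups, a coverage function.
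\end{example}

\begin{example}\label{ex:nnls}
Formula \eqref{gain} makes sense for other convex sets, with $v_r$ in the domain of $\sigma_r$. Let $Q=I$ and $C_r=\{u:\scal{a_r}{u}\le0\}$, where $\scal{a_r}{a_{r'}}\ge0$ for all $r,r'$. Then
\[
g(\cS)=\nor{c}^2-\min_{\lambda\in\R_+^\cS}\Big\|c-\sum_{r\in\cS}\lambda_ra_r\Big\|^2,
\]
and we obtain best subset selection for nonnegative least squares. The hypothesis holds for every nonnegative dictionary. It also holds for the prototype selection problem of \cite{GDCA} with any nonnegative kernel, such as the Gaussian one.
\end{example}

\section{An optimal selection algorithm}\label{sec:algo}

\subsection{A convex relaxation}

Let $N(v)=\sum_r\nor{v_r}$ and $\beta=1-1/m$. We replace the constraint $|\cS|\le m$ by a penalty that accounts for the variance of sampling $m$ groups:
\[
R(v)=2\ell(v)-\beta\nor{P^*v}_Q^2-\frac Lm N(v)^2,\qquad R^*=\sup_vR(v).
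\]
The function $R$ is concave and $0\le R^*<+\infty$. Algorithm \ref{algo} first maximizes $R$ by a generalized conditional gradient method (see \cite{Bach}), based on the partial linearization
\[
\Lambda_u(v)=2\sum_r\big(\scal{u}{v_r}-\sigma_r(v_r)\big)-\frac LmN(v)^2 .
\]
It then extracts $m$ groups from the result. It needs neither $k$ nor $\kappa_k$.

\begin{algorithm}[!ht]
\caption{Selection of $m$ groups}\label{algo}
\begin{algorithmic}
\STATE \textbf{Given:} $m\ge1$, $\eps\in(0,1)$. \textbf{Initialize:} $v=0$
\FOR{$i=1,\dots,\lceil136m/\eps\rceil$}
\STATE $u=c-\beta QP^*v$; find $\hat r$ maximizing $d_r(u)$
\STATE $\bar v_{\hat r}=\frac mL(u-\pi_{\hat r}(u))$, and $\bar v_r=0$ for $r\ne\hat r$
\STATE $\Gamma=\Lambda_u(\bar v)-\Lambda_u(v)$
\STATE $v\leftarrow v+\gamma(\bar v-v)$, where $\gamma\in[0,1]$ maximizes $\gamma\Gamma-\gamma^2\nor{P^*(\bar v-v)}_Q^2$
\ENDFOR
\STATE If $v=0$, return $\cS=\emptyset$. Otherwise set $\xi_r=\frac{N(v)}{m\nor{v_r}}v_r$ for each $r$ with $v_r\neq0$
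\FOR{$i=1,\dots,m$}
\STATE among these $r$, let $r_i$ maximize $\ell_r(\xi_r)-\big\langle\xi_r,\,Q\big(\sum_{j<i}\xi_{r_j}+\frac{m-i}{m}P^*v\big)\big\rangle$
\ENDFOR
\RETURN $\cS=\{r_1,\dots,r_m\}$
\end{algorithmic}
\end{algorithm}

When groups overlap, $P^*$ has a kernel, so the latent problem has no finite condition number. The next lemma is the substitute: optimal latent vectors can be chosen without cancellations.

\begin{lemma}\label{lem:acute}
For every $\cS$, problem \eqref{gain} has a maximizer with $\sum_r\nor{v_r}^2\le\nor{P^*v}^2$.
\end{lemma}
\begin{proof}
Take a maximizer $v'$ and let $x=P^*v'$. Set $v_{r,j}=x_j|v'_{r,j}|/\sum_{r'}|v'_{r',j}|$, with $0/0=0$. Then $P^*v=x$ and $|v_{r,j}|\le|v'_{r,j}|$, so $v$ is also a maximizer. For fixed $j$ the numbers $v_{r,j}$ have the same sign, hence $\sum_rv_{r,j}^2\le x_j^2$.
\end{proof}

\begin{lemma}\label{lem:relax}
For every $k$ with $\kappa_k<+\infty$, we have $R^*\ge\dfrac{m}{m+\kappa_kk-1}\,g_k$.
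\end{lemma}
\begin{proof}
Let $\cT$ attain $g_k$, and let $v$ be given by Lemma \ref{lem:acute}. By the Cauchy--Schwarz inequality and \eqref{ray},
\[
N(v)^2\le k\sum_r\nor{v_r}^2\le k\nor{P^*v}^2\le kg_k/\mu_k .
\]
Thus $R(sv)\ge g_k\big(2s-s^2(m-1+\kappa_kk)/m\big)$ for $s\ge0$. Take $s=m/(m-1+\kappa_kk)$.
\end{proof}

\subsection{Analysis of the selection algorithm}

The next two lemmas treat the two loops of Algorithm \ref{algo}.

\begin{lemma}\label{lem:cg}
At the end of the first loop, $R(v)\ge(1-\eps)R^*$.
\end{lemma}
\begin{proof}
Consider one iteration. Expanding the quadratic term gives, for every $v'$,
\begin{equation}\label{expand}
R(v')-R(v)=\Lambda_u(v')-\Lambda_u(v)-\beta\nor{P^*(v'-v)}_Q^2 .
\end{equation}
Since $\Lambda_u$ is concave, a step $\gamma$ increases $R$ by at least $\gamma\Gamma-\gamma^2\nor{P^*(\bar v-v)}_Q^2$. In particular $R$ never decreases, so $R(v)\ge0$ and $\Delta:=R^*-R(v)\le R^*$. We may assume $\Delta>0$.

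For every $a$ we have $\scal{u}{a}-\sigma_r(a)\le\scal{u-\pi_r(u)}{a}\le d_r(u)\nor{a}$, with equality if $a$ is a nonnegative multiple of $u-\pi_r(u)$. Hence, with $\delta=d_{\hat r}(u)$, we have $N(\bar v)=m\delta/L$, $\Lambda_u(\bar v)=m\delta^2/L$, and
\[
\Lambda_u(v')\le2\delta N(v')-\frac LmN(v')^2=\Lambda_u(\bar v)-\frac Lm\big(N(\bar v)-N(v')\big)^2 .
\]
Together with \eqref{expand}, this gives $\Gamma\ge\Delta$. Taking $v'=v$ gives $L(N(\bar v)-N(v))^2\le m\Gamma$.

Write $R(v)=2\ell(v)-W$. Since $R(v)\ge0$, we have $R^*\ge R(v/2)=\ell(v)-W/4\ge W/4$, and so $LN(v)^2\le mW\le4mR^*$. Therefore
\begin{align*}
\nor{P^*(\bar v-v)}_Q^2&\le L\big(N(\bar v)+N(v)\big)^2\le2L\big(N(\bar v)-N(v)\big)^2+8LN(v)^2\\
&\le2m\Gamma+32mR^*\le34mR^*\Gamma/\Delta .
\end{align*}
Comparing with the step $\gamma=\Delta/(68mR^*)$, we see that $R$ increases by at least $\gamma\Gamma/2\ge\Delta^2/(136mR^*)$. So $1/\Delta$ increases by at least $1/(136mR^*)$ at each iteration, and $\Delta\le136mR^*/i$ after $i$ iterations.
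\end{proof}

\begin{lemma}\label{lem:round}
The returned set satisfies $g(\cS)\ge R(v)$.
\end{lemma}
\begin{proof}
The case $v=0$ is trivial. Otherwise define
\[
H(r_1,\dots,r_m)=2\sum_i\ell_{r_i}(\xi_{r_i})-2\sum_{i<j}\scal{\xi_{r_i}}{Q\xi_{r_j}}-\frac LmN(v)^2 .
\]
Insert in \eqref{gain} the latent vector whose $r$-th block is $\xi_r$ times the number of occurrences of $r$ in the list. Since $\nor{\xi_r}_Q^2\le LN(v)^2/m^2$, we get $g(\{r_1,\dots,r_m\})\ge H(r_1,\dots,r_m)$.

Now draw $r_1,\dots,r_m$ independently, with probabilities $\nor{v_r}/N(v)$. Then $\E\,\xi_{r_i}=P^*v/m$ and $\E\,\ell_{r_i}(\xi_{r_i})=\ell(v)/m$, so $\E H=R(v)$. The second loop chooses each $r_i$ to maximize $\E[H\mid r_1,\dots,r_i]$. These conditional expectations do not decrease, so the final value of $H$ is at least $R(v)$.
\end{proof}

\begin{theorem}\label{teo:main}
Algorithm \ref{algo} returns at most $m$ groups such that, for every $k$ with $\kappa_k<+\infty$,
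\[
g(\cS)\ge(1-\eps)\,\frac{m}{m+\kappa_kk-1}\,g_k .
\]
In particular, $g(\cS)\ge\frac{m}{m+\kappa_kk}g_k$ if $\eps\le1/(m+\kappa_kk)$. The algorithm performs $O(m/\eps)$ iterations, each with $O(1)$ products by $Q$ and at most one projection onto each $C_r$.
\end{theorem}
\begin{proof}
Combine Lemmas \ref{lem:relax}, \ref{lem:cg} and \ref{lem:round}.
\end{proof}

For $p=2$ and $m\ge2$ the method has a simple interpretation. If $v$ maximizes $R$, the optimality conditions say that $\beta v$ solves the latent group lasso with all the groups and with parameter $\tau+LN(v)/m$. Thus one moves along the regularization path to a larger parameter, and samples groups in proportion to the norms of their latent vectors.

\subsection{The active set rule for general convex sets}

The proofs above use the shape of the cylinders only through Lemma \ref{lem:acute}. We now show that the absence of cancellations is equivalent to the active set rule. The main implication uses a classical Yosida approximation argument for sums of monotone operators \cite{Brezis}.

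\begin{proposition}\label{prop:rule}
Let $C_1,\dots,C_B\subset\R^d$ be closed convex sets with a common point. The following are equivalent.
\begin{itemize}
\item[(i)] For all $c$ and $\cS$, $\pi_{K^\cS}(c)=\pi_{K^{\hat\cS}}(c)$, where $\hat\cS=\{r\in\cS:c\notin C_r\}$.
\item[(ii)] $\pi_r(C_{r'})\subset C_{r'}$ for all $r,r'$.
\item[(iii)] For all $c$ and $\cS$, setting $u=\pi_{K^\cS}(c)$, one can write $c-u=\sum_{r\in\cS}v_r$, with $v_r$ normal to $C_r$ at $u$ and $\scal{v_r}{v_{r'}}\ge0$ for all $r,r'$.
\end{itemize}
\end{proposition}
\begin{proof}
To see that (i) implies (ii), apply it to $\cS=\{r,r'\}$ and $c\in C_{r'}$.

Assume (ii). For every $z$ we have $d_{r'}(\pi_r(z))\le\nor{\pi_r(z)-\pi_r(\pi_{r'}(z))}\le d_{r'}(z)$. The function $d_{r'}^2/2$ is convex, with gradient $z-\pi_{r'}(z)$ at $z$. It follows that
\begin{equation}\label{acute}
\scal{z-\pi_r(z)}{z-\pi_{r'}(z)}\ge0 .
\end{equation}
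Let $u^\eta$ minimize $\nor{z-c}^2+\eta^{-1}\sum_{r\in\cS}d_r(z)^2$. Then $c-u^\eta=\sum_{r\in\cS}v^\eta_r$, where $v_r^\eta=(u^\eta-\pi_r(u^\eta))/\eta$ is normal to $C_r$ at $\pi_r(u^\eta)$. Comparison with $z=u$ gives $\nor{u^\eta-c}\le\nor{u-c}$ and $d_r(u^\eta)\to0$ as $\eta\to0$. Hence $u^\eta\to u$. By \eqref{acute}, $\sum_r\nor{v^\eta_r}^2\le\nor{c-u^\eta}^2$ is bounded, and any limit point of $v^\eta$ satisfies (iii).

Assume (iii). If $r\in\cS$ and $c\in C_r$, then $0\ge\scal{v_r}{c-u}\ge\nor{v_r}^2$, so $v_r=0$. Thus $c-u$ is normal to $K^{\hat\cS}$ at $u$, which proves (i).
\end{proof}

\begin{corollary}\label{cor:sets}
If the sets obey the active set rule (i), Algorithm \ref{algo} with $Q=I$ and $L=1$ returns at most $m$ indices such that, for every $k$,
\[
\dist(c,K^\cS)^2\ge(1-\eps)\frac{m}{m+k-1}\max_{|\cT|\le k}\dist(c,K^\cT)^2 .
\]
In Example \ref{ex:nnls}, taking $m=k$ and $\eps=1/(2k)$, it gives $g(\cS)\ge g_k/2$.
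\end{corollary}
\begin{proof}
For $v$ as in (iii) we have $\sigma_r(v_r)=\scal{u}{v_r}$, so $\ell(v)=\nor{P^*v}^2=\nor{c-u}^2$. By \eqref{weak} with $z=c-u$, this $v$ is a maximizer in \eqref{gain}, and the gain is the squared distance. Moreover $v$ satisfies the conclusion of Lemma \ref{lem:acute}. The proofs of Lemmas \ref{lem:relax}--\ref{lem:round} now apply unchanged, with $L=\mu_k=1$. In Example \ref{ex:nnls}, condition (ii) holds because $\pi_r$ subtracts a nonnegative multiple of $a_r$.
\end{proof}

\subsection{The role of shrinkage for $p=2$}

In this subsection $p=2$ and $Q=I$. We show how the guarantee improves when the penalty is mild.

\begin{definition}
Let $\theta\in(0,1)$. A set $\cT$ has \emph{shrinkage at most $\theta$} if the vector $x^\cT$ of Example \ref{ex:prox} satisfies $|x^\cT_j|\ge(1-\theta)|c_j|$ whenever $x_j^\cT\ne0$. The largest gain of such a set with $|\cT|\le k$ is denoted by $g_{k,\theta}$.
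\end{definition}

Let $\phi(s)=s/(1+s)$ and $D=\sum_r\lambda_r\one_{G_r}$. Lagrangian duality, as in Theorem 1 of \cite{VRMV} and its proof, gives
\begin{equation}\label{dual}
g(\cS)=\max_{\lambda\in\R_+^\cS}f(\lambda),\qquad f(\lambda)=\sum_jc_j^2\phi(D_j)-\tau^2\sum_r\lambda_r,
\end{equation}
and $x_j^\cS=c_j\phi(D_j)$ at a maximizer. We will use two elementary identities, valid for $s,Y\ge0$:
\begin{align}
\phi(s)&=1-\int_0^\infty e^{-z}e^{-zs}\,dz,\label{laplace}\\
\phi(Ys)-\frac{Ys}{(1+s)^2}&=\phi(s)^2\Big(1-\frac{(1-Y)^2}{1+Ys}\Big).\label{ident}
\end{align}

\begin{theorem}\label{teo:curve}
Fix $\theta,\eps\in(0,1)$. A deterministic polynomial time algorithm returns at most $m$ groups such that $g(\cS)\ge(\rho(m/k,\theta)-\eps)\,g_{k,\theta}$ for every $k$.
\end{theorem}
\begin{proof}
We may assume $m\le B$. We may also assume $g_1>0$, since otherwise all gains vanish. Let $1/\eta=\lceil2\eps^{-1}(1-\theta)^{-2}\rceil$, and let $X$ be the set of pairs $(r,s)$, where $r$ is a group index and $s\in[0,1/\eta]$ is a multiple of $\eta/m$. Given a probability $\nu$ on $X$, draw $m$ pairs independently, let $\lambda_r$ be the sum of the weights $s$ drawn with $r$, and set $\Phi(\nu)=\E f(\lambda)$.

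The quantity $\E e^{-zD_j}$ is the $m$-th power of a nonnegative linear function of $\nu$. By \eqref{laplace}, $\Phi$ is therefore concave. Each $D_j$ takes at most $m^2/\eta^2+1$ values. Hence $\Phi$, its gradient, and the conditional expectations of $f$ given some of the draws can be computed by convolution in polynomial time. The algorithm maximizes $\Phi$ within $\eps g_1/2$ by the ellipsoid method \cite{GLS}, and fixes the draws by conditional expectations, as in Lemma \ref{lem:round}. It returns the groups drawn, or the best single group if $g_1$ exceeds the resulting value of $f$. By \eqref{dual}, the gain is at least $\max\{g_1,\max\Phi-\eps g_1/2\}$. Distinguishing the cases $g_{k,\theta}\le g_1$ and $g_{k,\theta}>g_1$, it suffices to prove that
\[
\max\Phi\ge(\rho(t,\theta)-\eps/2)\,g_{k,\theta},\qquad t=m/k .
\]

Let $\cT$ attain $g_{k,\theta}$, with optimal multipliers $\lambda^\circ$ and corresponding vector $D^\circ$. Optimality along the ray through $\lambda^\circ$ gives
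\begin{equation}\label{kkt}
\tau^2\sum_r\lambda^\circ_r=\sum_j\frac{c_j^2D^\circ_j}{(1+D^\circ_j)^2},\qquad g(\cT)=\sum_jc_j^2\phi(D_j^\circ)^2 .
\end{equation}
The shrinkage condition means that $D_j^\circ\ge(1-\theta)/\theta$ whenever $c_jD_j^\circ\ne0$.

Let $a$ attain the minimum in \eqref{rho}. Ignoring the grid for the moment, draw uniformly from the pairs $(r,a\lambda_r^\circ)$, $r\in\cT$, completed to $k$ pairs with zero weights. The number of draws $M_r$ of each pair is binomial with parameters $m$ and $1/k$. If $D_j^\circ>0$, then $D_j$ is a convex combination of the variables $aM_rD_j^\circ$ with $j\in G_r$, with coefficients $\lambda^\circ_r/D_j^\circ$. The mean of a concave function of a binomial variable is at least that of the same function of a Poisson variable with the same mean (Lemma 2.2 in \cite{BFF}). Thus $\E\phi(D_j)\ge\E\phi(aZ_tD_j^\circ)$. The expected cost term is $at\tau^2\sum_r\lambda_r^\circ$. By \eqref{kkt} and \eqref{ident},
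\[
\E f(\lambda)\ge\sum_jc_j^2\phi(D^\circ_j)^2\Big(1-\E\frac{(1-aZ_t)^2}{1+aZ_tD_j^\circ}\Big)\ge\rho(t,\theta)\,g(\cT).
\]

Finally, replace each weight by the largest grid point not exceeding it. The cost term does not increase. Each $D_j$ either decreases by at most $\eta$ or remains at least $1/\eta$, so $\phi(D_j)$ decreases by at most $\eta$. Only indices with $D^\circ_j>0$ are affected. The total loss is at most $\eta\sum_{D_j^\circ>0}c_j^2\le\eta\,g(\cT)/(1-\theta)^2\le\eps g(\cT)/2$.
\end{proof}

The integrand in \eqref{rho} is nondecreasing in $\theta$. As $\theta\to0$ only the event $Z_t=0$ contributes, and $\rho\to1-e^{-t}$. As $\theta\to1$, $\rho\to1-\min_a\E(1-aZ_t)^2=t/(t+1)$. Exponential convergence in $t$ is lost at every positive level of shrinkage:
\begin{equation}\label{slow}
1-\rho(t,\theta)\ge\frac{\theta}{2t+2}.
\end{equation}
Indeed, with $W=\theta+(1-\theta)aZ_t$, the Cauchy--Schwarz inequality gives $\E[(1-aZ_t)^2/W]\ge(\E[(1-aZ_t)Y])^2/\E[WY^2]$. If $at\ge2$, the choice $Y=1$ gives at least $1/2$. If $at\le2$, the choice $Y=t+1-Z_t$ gives $1/(\theta(1+t)+(1-\theta)at^2)\ge1/(1+2t)$.

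\section{Lower bounds}\label{sec:lower}

In this section we show that the three guarantees above are optimal. We first describe the limit of heavy shrinkage and the group structures that we use.

\subsection{Cylinders vs half-spaces}

Under heavy shrinkage the cylinders can be replaced by their tangent half-spaces, whatever the value of $p$. For $w\in\R^d$, define
\begin{equation}\label{gbar}
\bar g(\cS)=\max_{\lambda\in\R_+^\cS}\big\{2\scal{w}{D}-\nor{D}_Q^2\big\},\qquad D=\sum_r\lambda_r\one_{G_r}.
\end{equation}
Fix $\gamma_q\ge2$ such that $(1+\xi)^q\le1+q\xi+\gamma_q\xi^2$ for $|\xi|\le1/2$.

\begin{lemma}\label{lem:lin}
Suppose that all groups have size $b$, that $Q$ is positive definite with $Q\one=\one$, and that $c=M\one+w$ and $\tau=Mb^{1/q}$. Then $g(\cS)\ge\bar g(\cS)$. Moreover, if $D$ is optimal in \eqref{gbar}, $s\in(0,1]$ and $M\ge\gamma_q(1+\nor{w-QD}_\infty)^2/s$, then
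\[
\sqrt{g(\cS)}\le\sqrt{\bar g(\cS)}+s\sqrt d .
\]
\end{lemma}
\begin{proof}
For $v_r=\lambda_r\one_{G_r}$ we have $\ell(v)=\scal{w}{D}$, which proves the first claim. For the second, let $\zeta=w-QD$. Optimality of $D$ gives $\bar g(\cS)=\nor{D}_Q^2$ and $\sum_{j\in G_r}\zeta_j\le0$ for $r\in\cS$. Since $|\zeta_j-s|\le M/2$,
\[
\frac1b\sum_{j\in G_r}\Big(1+\frac{\zeta_j-s}{M}\Big)^q\le1-\frac{qs}{M}+\frac{\gamma_q(1+\nor{\zeta}_\infty)^2}{M^2}\le1 .
\]
Thus $c-Q(D+s\one)\in K^\cS$, and \eqref{weak} gives $\sqrt{g(\cS)}\le\nor{D}_Q+s\sqrt d$.
\end{proof}

\subsection{Hard group structures}

An instance of $h$-ary label cover consists of a regular $h$-uniform hypergraph $(V,E)$, a set of labels $A$, and maps $\chi_{e,i}:A\to\{1,\dots,J\}$ for $i\in e\in E$. We call $\chi_{e,i}(\alpha)$ the color of the label $\alpha$ of $i$ on $e$. We use the following known result (Proposition 3.2 in \cite{BFF}). For every $h\ge2$ and $\delta>0$ there is a constant $J$ for which it is NP-hard to distinguish between these two cases:
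\begin{itemize}
\item[(Yes)] some labeling of $V$ gives, on every edge, the same color to all $h$ vertices;
\item[(No)] for every labeling, at most a fraction $\delta$ of the edges contain two vertices of the same color.
\end{itemize}

Given an instance, let $k=|V|$. The variables are the pairs $(e,\omega)$, with $e\in E$ and $\omega:\{1,\dots,J\}\to e$. Those with the same $e$ form the \emph{block} of $e$, which we equip with the uniform probability. For $i\in V$ and $\alpha\in A$ we define the group
\[
G_{i,\alpha}=\{(e,\omega):\ i\in e,\ \omega(\chi_{e,i}(\alpha))=i\}.
\]
Thus $d=|E|h^J$, and all groups have size $b=d/k$.

For a set $\cS$ of groups, let $n_e$ be the number of pairs $(i,\alpha)\in\cS$ with $i\in e$. If $|\cS|\le tk$, regularity shows that the average of $n_e$ is at most $ht$. Call $e$ \emph{matched} if two distinct vertices of $e$ have labels in $\cS$ with the same color on $e$. If $e$ is not matched, each color is used by at most one vertex. Hence, on its block, any $D=\sum_{r\in\cS}\lambda_r\one_{G_r}$ with $\lambda\ge0$ has the form
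\begin{equation}\label{indep}
D=\sum_{l=1}^{n'}s_lX_l,\qquad n'\le n_e,\quad s_l\ge0,
\end{equation}
where the $X_l$ are independent Bernoulli variables of mean $1/h$. Given $\eta>0$, we call $\cS$ \emph{diffuse} if at most a fraction $2\eta$ of the edges are matched. This can be checked in polynomial time.

\begin{lemma}\label{lem:lc}
Let $\delta=\eta^3/(ht)^2$. In the Yes case, $k$ of the groups partition the variables. In the No case, every set of at most $tk$ groups is diffuse.
\end{lemma}
\begin{proof}
In the Yes case, take the groups given by the labeling. If $\chi$ is the common color on $e$, the variable $(e,\omega)$ belongs only to the group of the vertex $\omega(\chi)$.

In the No case, let $|\cS|\le tk$. By Markov's inequality, at most a fraction $\eta$ of the edges have $n_e>ht/\eta$. Give each vertex an independent label, uniform among its labels in $\cS$, and arbitrary if it has none. A matched edge with $n_e\le ht/\eta$ gets two equal colors with probability at least $(\eta/(ht))^2$. Such edges therefore form a fraction at most $\delta(ht/\eta)^2=\eta$.
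\end{proof}

\subsection{Optimality of the guarantees}

\begin{theorem}\label{teo:hard}
Fix a rational $t>0$ and $\eps>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm returning at most $m=tk$ groups has any of the following guarantees.
\begin{itemize}
\item[(a)] $g(\cS)\ge\big(\frac{t}{t+\kappa}+\eps\big)g_k$ whenever $Q$ has condition number at most $\kappa$. Here $\kappa\ge1$ and $p>1$, rational or infinite, are fixed.
\item[(b)] $g(\cS)\ge\big(\frac{t}{t+1}+\eps\big)g_k$ in Example \ref{ex:nnls}, with $a_r\in\{0,1\}^d$.
\item[(c)] $g(\cS)\ge(\rho(t,\theta)+\eps)\,g_{k,\theta}$ for $p=2$ and $Q=I$. Here $\theta\in(0,1)$ is fixed.
\end{itemize}
This remains true if the guarantee is required only when $k$ groups already give the full gain $g(\{1,\dots,B\})$.
\end{theorem}
\begin{proof}
We use the groups above, with $h$ large and $\eta$ small. By taking disjoint copies of the label cover instance, we may assume that $tk$ is an integer. In each part we construct the data in polynomial time, and show that in the Yes case no diffuse set of at most $tk$ groups meets the guarantee. By Lemma \ref{lem:lc}, testing whether the output is diffuse would then distinguish Yes from No. From now on, $\cT$ is a partition into $k$ groups and $\cS$ is diffuse, with $|\cS|\le tk$.

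\emph{Parts (a) and (b).} Decreasing $\kappa$ slightly if necessary, we assume that it is the square of a rational. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each block, and set
\[
Q=\Pi+\kappa(I-\Pi).
\]
This matrix has a rational square root and condition number $\kappa$, and $Q\one=\one$. First take $w=\one$ in \eqref{gbar}. If $\bar D_e$ and $\mathrm{Var}_e$ are the mean and the variance of $D$ on the block of $e$, then
\[
\frac1d\big(2\scal{\one}{D}-\nor{D}_Q^2\big)=\frac1{|E|}\sum_{e\in E}\big(2\bar D_e-\bar D_e^2-\kappa\mathrm{Var}_e\big).
\]
Each term is at most $1$, with equality for $D=\one$. Hence $\bar g\le d=\bar g(\cT)$.

If $n_e=0$ the term vanishes. If $e$ is not matched and $n_e>0$, then \eqref{indep} gives
\[
\mathrm{Var}_e=\frac{h-1}{h^2}\sum_ls_l^2\ge\frac{h-1}{n_e}\bar D_e^2 .
\]
Maximizing over $\bar D_e$, the term is at most $n_e/(n_e+\kappa(h-1))$. This bound is nonnegative, increasing and concave in $n_e$. By Jensen's inequality,
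\begin{equation}\label{sound}
\frac{\bar g(\cS)}{d}\le2\eta+\frac{ht}{ht+\kappa(h-1)} .
\end{equation}
With $\kappa=1$, $a_r=\one_{G_r}$ and $c=\one$, this proves (b).

For (a), fix a small $s>0$ and an integer $M_0=O(d)$ with $M_0\ge2+\gamma_q(3+2\sqrt{\kappa d})^2/s$. Let $c=M_0\one$, and choose a rational $\tau$ such that $M=\tau b^{-1/q}$ lies in $[M_0-2,M_0-1]$. Then $c=M\one+w$, with $w=\vartheta\one$ and $\vartheta\in[1,2]$. This choice of $w$ multiplies $\bar g$ by $\vartheta^2$.

Since $c-Qw=M\one$ lies in every $C_r$, \eqref{weak} bounds all gains by $\vartheta^2d$. By Lemma \ref{lem:lin}, $\cT$ attains this bound, so $g_k=g(\{1,\dots,B\})=\vartheta^2d$. An optimal $D$ for $\bar g(\cS)$ has $\nor{D}_Q^2\le4d$, hence $\nor{w-QD}_\infty\le2+2\sqrt{\kappa d}$. Lemma \ref{lem:lin} and \eqref{sound} now give
\[
\sqrt{g(\cS)/g_k}\le s+\Big(2\eta+\frac{ht}{ht+\kappa(h-1)}\Big)^{1/2}.
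\]
For large $h$ and small $\eta$ and $s$, this proves (a).

\emph{Part (c).} Let $c=\one$, and choose a rational $\tau$ such that $\theta'=\tau/\sqrt b\le\theta$ and $\rho(t,\theta')\le\rho(t,\theta)+\eps/2$. This is possible because $\rho$ is continuous in $\theta$. The projection of $c$ onto $K^\cT$ is $\theta'\one$, which lies in every $C_r$. So $g_{k,\theta}=g(\{1,\dots,B\})=(1-\theta')^2d$. Moreover $\tau^2\sum_r\lambda_r=\theta'^2\sum_jD_j$. Therefore $f(\lambda)/d$ in \eqref{dual} is the average over the blocks of $\E[\phi(D)-\theta'^2D]$, and each of these terms is at most $1$.

For $t'\ge0$ define
\[
U(t')=\sup_{s\ge0}\E[\phi(sZ_{t'})-\theta'^2sZ_{t'}]\ge0 .
\]
Identity \eqref{ident}, at the point $(1-\theta')/\theta'$, gives $U(t)=(1-\theta')^2\rho(t,\theta')$. We claim that $U$ is concave and nondecreasing. For a finitely supported measure $\nu$ on $[0,+\infty)$ of total mass $|\nu|$, let $D_\nu=\sum_ssZ_{\nu(s)}$, with independent Poisson variables, and let $F(\nu)=\E[\phi(D_\nu)-\theta'^2D_\nu]$. Given the total count $Z=\sum_sZ_{\nu(s)}$, the mean of $D_\nu$ is $Z$ times the barycenter of $\nu$. Jensen's inequality then yields $F(\nu)\le U(|\nu|)$, and measures with one atom show that
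\[
U(t')=\sup_{|\nu|=t'}F(\nu).
\]
Since $\E e^{-zD_\nu}=\exp\big(-\int(1-e^{-zs})\,d\nu(s)\big)$ is convex in $\nu$, \eqref{laplace} shows that $F$ is concave. Hence $U$ is concave. It is nondecreasing because extra mass can be placed at $0$.

On a block that is not matched, replace each $X_l$ in \eqref{indep} by a Poisson variable of mean $1/h$. This preserves $\E D$. The two laws are within $1/h^2$ in total variation and $0\le\phi\le1$, so $\E\phi(D)$ changes by at most $n_e/h^2$. The term of this block is thus at most $U(n_e/h)+n_e/h^2$. Averaging over the blocks,
\[
\frac{g(\cS)}{g_{k,\theta}}\le\frac{U(t)+t/h+2\eta}{(1-\theta')^2}\le\rho(t,\theta)+\frac\eps2+\frac{t/h+2\eta}{(1-\theta)^2}.
\]
For large $h$ and small $\eta$, this proves (c).
\end{proof}

\subsection{Greedy selection vs relaxation}

Greedy selection starts from $\cS=\emptyset$ and repeatedly adds the group that increases $g$ the most, solving the restricted problem exactly. For $Q=I$ it is optimal among polynomial methods, both without overlap and without the penalty. It is no longer optimal when both are present.

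\begin{proposition}\label{prop:greedy}
For every $p\in(1,+\infty]$ there are instances with $Q=I$ on which $k$ greedy steps attain at most a fraction $(1-e^{-2})/2+o(1)$ of $g_k$, as $k\to\infty$. Note that $(1-e^{-2})/2<0.433$.
\end{proposition}
\begin{proof}
Arrange $d=k^2$ variables in a square, with $k\ge3$. The groups are the $k$ rows and the first $k-1$ columns. Set $s_j=(1-\frac1{k-1})^{j-1}$. Let $w$ be equal to $w_j=\frac{k}{k-1}s_j$ on column $j<k$, and to $w_k=ks_k$ on the last column. Since $w_j=k(s_j-s_{j+1})$ for $j<k$, we have $\sum_{l\ge j}w_l=ks_j$. In particular, taking $D=\one$ shows that the rows have $\bar g\ge k^2$.

We first follow greedy selection for $\bar g$. Suppose that the columns $1,\dots,j-1$ have been chosen. The optimal $D$ equals $w$ on these columns and vanishes elsewhere. If $j<k$, column $j$ increases $\bar g$ by $kw_j^2$, strictly more than any later available column. For a row $G$, let
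\[
z=D+\frac{ks_j}{k-1}\Big(\one_G-\frac1k\one\Big).
\]
Then $w-z$ sums to zero on $G$ and on each chosen column. As in \eqref{weak}, after adding $G$ the value of $\bar g$ is at most $\nor{z}^2=\nor{D}^2+k^2s_j^2/(k-1)$. For $j<k$ this increase is strictly less than $kw_j^2$.

Hence the first $k-1$ steps select the columns in order, and the last step adds $O(k)$. The final value is
\[
k\sum_{j<k}w_j^2+O(k)=k^2\Big(\frac{1-e^{-2}}{2}+o(1)\Big).
\]
Now take $c=M\one+w$ and $\tau=Mk^{1/q}$. By Lemma \ref{lem:lin}, $g\to\bar g$ on each of the finitely many sets as $M\to\infty$. The comparisons above are strict, so the same conclusion holds for $g$ when $M$ is large.
\end{proof}

\section{Discussion}

We have determined how well a limited number of groups can be chosen for the latent group lasso in polynomial time. The optimal fraction of the gain is $m/(m+\kappa k)$, independently of $p$. For the proximity operator, the only geometric property needed to attain it is the active set rule of \cite{VRMV}. This is why the same algorithm is optimal for nonnegative least squares with nonnegatively correlated features. For $p=2$, Theorem \ref{teo:hard} and \eqref{slow} show that any fixed amount of shrinkage raises the budget needed for relative accuracy $\eps$ from order $k\log(1/\eps)$ to order $k/\eps$.

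These are worst-case statements, and the overlap in the hard instances grows as the threshold is approached. We have not determined the threshold when each variable belongs to a fixed small number of groups, the analogue of $\rho(t,\theta)$ for $p\ne2$, or the exact worst case of greedy selection.

\end{document}
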